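# Strong Underrelaxation in Kaczmarz's Method: A Proof by Exhibiting the Limit Cycle

Claude

*Autonomous unpublished manuscript*

**Summary.** Censor, Eggermont and Gordon proved that, for any finite real linear system $Ax=b$, the cyclic limits of the block-Kaczmarz method with constant relaxation parameter $\lambda>0$ tend, as $\lambda\to0$, to the least squares solution nearest to the starting point. We give a short, self-contained proof in which the limit cycle is written down and checked by substitution. For small $\lambda$, the cycle passes through an exact least squares solution for the right-hand side $(I+\lambda K)^{-1}b$, where $K$ depends only on $A$ and its partition. The proof needs no expansion in $\lambda$, no estimate of the rate of convergence and no perturbation theorem for generalized inverses.

*Subject Classifications:* AMS (MOS): 65F10, 65F20

## 1. Introduction

Let $A$ be a real $m\times n$ matrix with nonzero rows $a_i^T$. The relaxed form of Kaczmarz's method [9] for the system

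$$Ax=b \tag{1.1}$$

visits the rows cyclically and takes the steps

$$x^{k+1}=x^k+\lambda\,\frac{b_i-a_i^Tx^k}{\|a_i\|^2}\,a_i,\qquad i=k \bmod m+1. \tag{1.2}$$

When (1.1) has no solution, the iterates approach a cycle instead of a point. Tanabe [13] showed this for $\lambda=1$, and Eggermont, Herman and Lent [6] for relaxed and block versions. Censor, Eggermont and Gordon [4, Theorem 1] then proved that the cycle shrinks to a (weighted) least squares solution as $\lambda\to0$. Their proof sums a matrix series, identifies the sum by means of a Moore-Penrose inverse, and applies a perturbation theorem to that inverse.

Shorter arguments have appeared since. Natterer [12, Sect. V.3] writes a sweep through the equations as an SOR step and studies the resulting fixed point equation; see also Elfving and Nikazad [7] and Hansen and Hochstenbach [8, Sect. 2]. Luo [10] and Bertsekas [3] treat the same iteration as an incremental gradient method, and regard a sweep as a gradient step with an error of order $\lambda^2$. Extensions to affine subspaces of Hilbert space and to nonexpansive operators, under additional hypotheses, are due to Bauschke and Edwards [2] and to Baillon, Combettes and Cominetti [1]. A survey is given in [5].

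The linear proofs just mentioned start from $b$, work out the map that describes a sweep, and examine how its fixed point depends on $\lambda$. We go in the opposite direction, starting from a cycle and asking which right-hand side produces it. The normal equations for any right-hand side $c$ say that a certain polygon closes up. This polygon, scaled by $\lambda$, turns out to be an exact cycle of the method for the right-hand side $c+\lambda Kc$, with a fixed matrix $K$. The theorem of [4] then reduces to the fact that $(I+\lambda K)^{-1}\to I$.

The polygon itself is not new. Mishchenko, Khaled and Richtárik [11, Eq. (4)] use it as an approximate cycle in their error estimates for shuffled gradient methods. Our contribution is to make it exact by changing the right-hand side, which removes the need for error estimates.

Section 2 introduces the block method and the matrix $K$, and Sect. 3 contains the theorem and its whole proof. Section 4 returns to (1.2), compares the proof with earlier ones and adds an error bound.

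Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathscr R(A)$ is the range of $A$, and $A^\dagger$ is its Moore-Penrose inverse. We recall that the least squares solutions $y$ of $Ax=c$ all have the same residual $u=c-Ay=(I-AA^\dagger)c$, and that $A^Tu=0$. The one nearest to a given point $x^0$ is $A^\dagger c+(I-A^\dagger A)x^0$. It differs from $x^0$ by $A^\dagger(c-Ax^0)$, which lies in $\mathscr R(A^T)$.

## 2. The Block Method and the Residual Polygon

From now on $A$ is an arbitrary real $m\times n$ matrix, split into blocks of rows $A_1,\dots,A_M$, not necessarily of equal size. Vectors in $\mathbb R^m$ are split in the same way, and their blocks carry subscripts. The block-Kaczmarz method of [4] starts at any $x^0\in\mathbb R^n$ and sets

$$x^{k+1}=x^k+\lambda A_i^T(b_i-A_ix^k),\qquad i=k \bmod M+1. \tag{2.1}$$

We write $\alpha=\max_i\|A_i\|^2$.

Given $c\in\mathbb R^m$, let $u=(I-AA^\dagger)c$ be its least squares residual, and put

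$$s_0=0,\qquad s_i=s_{i-1}+A_i^Tu_i\quad(1\le i\le M). \tag{2.2}$$

Since $s_M=A^Tu=0$, the points $s_0,s_1,\dots,s_M$ form a closed polygon. They depend linearly on $c$, so

$$(Kc)_i=A_is_{i-1}\qquad(1\le i\le M) \tag{2.3}$$

defines an $m\times m$ matrix $K$. It does not depend on $\lambda$, $b$ or $x^0$.

## 3. The Limit Cycle Under Strong Underrelaxation

The following statement is the theorem of [4], supplemented by the formula (3.1).

**Theorem 1.** *Let $A$, $b$ and $x^0$ be arbitrary. For every sufficiently small $\lambda>0$, the subsequence $\{x^{kM}\}_{k\ge0}$ of (2.1) converges to*

$$x^*(\lambda)=A^\dagger(I+\lambda K)^{-1}b+(I-A^\dagger A)x^0. \tag{3.1}$$

*Consequently,*

$$\lim_{\lambda\to0}x^*(\lambda)=A^\dagger b+(I-A^\dagger A)x^0. \tag{3.2}$$

*The other cyclic subsequences $\{x^{kM+i}\}_{k\ge0}$ also converge for these $\lambda$, and their limits tend to the same point.*

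We use two lemmas. The first is classical (cf. [13, 6]), and its proof is included. The second exhibits the cycle.

**Lemma 1.** *Let $\lambda>0$ and $\lambda\alpha<2$. If two sequences obey (2.1) and their starting points differ by an element of $\mathscr R(A^T)$, then their difference tends to zero.*

*Proof.* Each step multiplies the difference by one of the matrices $P_i=I-\lambda A_i^TA_i$, which map $\mathscr R(A^T)$ into itself. Since

$$\|P_iv\|^2\le\|v\|^2-\lambda(2-\lambda\alpha)\|A_iv\|^2,$$

$P_i$ shortens $v$ unless $A_iv=0$, in which case it fixes $v$. A nonzero $v\in\mathscr R(A^T)$ has $A_iv\ne0$ for some $i$, so $P_M\cdots P_1$ shortens it. By compactness of the unit sphere, this product has norm less than one on $\mathscr R(A^T)$, and the claim follows. □

**Lemma 2.** *Suppose that $b=c+\lambda Kc$, and let $y$ be a least squares solution of $Ax=c$. Started at $y$, the method (2.1) runs periodically through the points $y+\lambda s_i$, $0\le i<M$, with $s_i$ as in (2.2).*

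*Proof.* By (2.3), $b_i=c_i+\lambda A_is_{i-1}$, so

$$b_i-A_i(y+\lambda s_{i-1})=c_i-A_iy=u_i. \tag{3.3}$$

Step $i$ therefore adds $\lambda A_i^Tu_i$ to $y+\lambda s_{i-1}$, which gives $y+\lambda s_i$. As $s_M=s_0=0$, the method is back at $y$ after $M$ steps. □

*Proof of Theorem 1.* For small $\lambda>0$ we have $\lambda\alpha<2$, and $I+\lambda K$ is invertible. Put

$$c=(I+\lambda K)^{-1}b,\qquad y=A^\dagger c+(I-A^\dagger A)x^0.$$

By Lemma 2, the sequence started at $y$ is periodic. Since $y-x^0\in\mathscr R(A^T)$, Lemma 1 gives

$$\lim_{k\to\infty}x^{kM+i}=y+\lambda s_i\qquad(0\le i<M).$$

For $i=0$ this is (3.1). As $\lambda\to0$ we have $c\to b$, so $y\to A^\dagger b+(I-A^\dagger A)x^0$ and $\lambda s_i\to0$. □

## 4. Discussion

*The original method.* Suppose that the rows of $A$ are nonzero, and let $D=\operatorname{diag}(\|a_i\|^{-1})$. Then (1.2) is (2.1) for the system $DAx=Db$, with one row in each block. The quantity $\|DAx-Db\|^2$ is the sum of the squared distances from $x$ to the hyperplanes $a_i^Tx=b_i$. By Theorem 1, the limit cycle of (1.2) shrinks to the minimizer of this sum that is nearest to $x^0$. For $x^0\in\mathscr R(A^T)$ this is the minimizer of least norm. These are the conclusions of [4, Sect. 4].

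*Comparison with earlier proofs.* As $\lambda\to0$, a sweep tends to the identity map, so its fixed point equation degenerates. The earlier proofs deal with this in two ways.

The first way is to expand the sweep in $\lambda$, as in [4, 10, 3]. In its most economical form, this argument shows that a sweep moves the point (3.2) by $O(\lambda^2)$, while it contracts along $\mathscr R(A^T)$ by a factor $1-\gamma\lambda$ with $\gamma>0$. It needs both estimates, and the second rests on the smallest positive eigenvalue of $A^TA$.

The second way [12, 7] is to derive a matrix form of the sweep, prove convergence, and characterize the limit in $x^0+\mathscr R(A^T)$ by an equation. For the method (2.1), this equation reads

$$A^T(I+\lambda C)^{-1}(b-Ax)=0, \tag{4.1}$$

where $C$ is the strictly lower block triangular part of $AA^T$. One then studies the dependence of its solution on $\lambda$.

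The proof in Sect. 3 keeps only the qualitative convergence statement, Lemma 1, at a fixed $\lambda$. The remaining work is replaced by the substitution (3.3), and the only matrix inverted as $\lambda\to0$ tends to $I$. Formula (3.1) is a solved form of (4.1): we have $Kc=Cu$, so $b-Ay=(I+\lambda C)u$ with $A^Tu=0$.

*Larger relaxation parameters.* Convergence holds on the whole interval $0<\lambda\alpha<2$ by [4, Lemma 2]. The following complement, which is not needed for Theorem 1, recovers this fact and extends (3.1) to that interval. Let $z$ be the point (3.2), and let $r=b-Az$.

**Proposition 1.** *If $\lambda>0$ and $\lambda\alpha<2$, then $I+\lambda K$ is invertible, $\{x^{kM}\}$ converges to (3.1), and*

$$\|x^*(\lambda)-z\|\le\frac{2\lambda}{2-\lambda\alpha}\,\|A^\dagger K\|\,\|r\|. \tag{4.2}$$

*Proof.* Suppose that $b=c+\lambda Kc$, and define $u$ and $s_i$ as in Sect. 2. Summing the identities $\|s_i\|^2-\|s_{i-1}\|^2=2u_i^TA_is_{i-1}+\|A_i^Tu_i\|^2$ around the polygon gives

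$$u^TKc=-\frac12\sum_{i=1}^M\|A_i^Tu_i\|^2\ge-\frac\alpha2\|u\|^2.$$

Since $A^Tu=0$, we have $u^Tr=u^Tb$ and $u^Tc=\|u\|^2$. Hence $u^Tr\ge(1-\lambda\alpha/2)\|u\|^2$, and so

$$\|u\|\le\frac{2\|r\|}{2-\lambda\alpha}. \tag{4.3}$$

Moreover $Kc=Ku$, because $u$ is its own least squares residual.

In the case $b=0$, (4.3) gives $u=0$ and then $c=-\lambda Ku=0$. Thus $I+\lambda K$ is invertible, and the proof of (3.1) applies unchanged. For general $b$,

$$x^*(\lambda)-z=A^\dagger(c-b)=-\lambda A^\dagger Ku,$$

and (4.2) follows from (4.3). □

Equality can hold in (4.2). Take the two equations $x=1$ and $x=-1$, in this order, as separate blocks. Then $\alpha=1$, $z=0$, $\|A^\dagger K\|\,\|r\|=\frac12$, and $x^*(\lambda)=-\lambda/(2-\lambda)$ for every $\lambda\in(0,2)$.

## References

1. Baillon, J.-B., Combettes, P.L., Cominetti, R.: Asymptotic behavior of compositions of under-relaxed nonexpansive operators. J. Dyn. Games **1**, 331–346 (2014)
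2. Bauschke, H.H., Edwards, M.R.: A conjecture by De Pierro is true for translates of regular subspaces. J. Nonlinear Convex Anal. **6**, 93–116 (2005)
3. Bertsekas, D.P.: A new class of incremental gradient methods for least squares problems. SIAM J. Optim. **7**, 913–926 (1997)
4. Censor, Y., Eggermont, P.P.B., Gordon, D.: Strong underrelaxation in Kaczmarz's method for inconsistent systems. Numer. Math. **41**, 83–92 (1983)
5. Censor, Y., Zaknoon, M.: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529 (2018)
6. Eggermont, P.P.B., Herman, G.T., Lent, A.: Iterative algorithms for large partitioned linear systems, with applications to image reconstruction. Linear Algebra Appl. **40**, 37–67 (1981)
7. Elfving, T., Nikazad, T.: Properties of a class of block-iterative methods. Inverse Problems **25**, 115011 (2009)
8. Hansen, P.C., Hochstenbach, M.E.: On spectral properties and fast initial convergence of the Kaczmarz method. arXiv:2601.07498 (2026)
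9. Kaczmarz, S.: Angenäherte Auflösung von Systemen linearer Gleichungen. Bull. Acad. Polon. Sci. Lett. A **35**, 355–357 (1937)
10. Luo, Z.-Q.: On the convergence of the LMS algorithm with adaptive learning rate for linear feedforward networks. Neural Comput. **3**, 226–245 (1991)
11. Mishchenko, K., Khaled, A., Richtárik, P.: Random reshuffling: simple analysis with vast improvements. Adv. Neural Inf. Process. Syst. **33** (2020); arXiv:2006.05988
12. Natterer, F.: The Mathematics of Computerized Tomography. Stuttgart: Teubner; Chichester: Wiley 1986
13. Tanabe, K.: Projection method for solving a singular system of linear equations and its applications. Numer. Math. **17**, 203–214 (1971)
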